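# Convergent Plug-and-Play Optimization with Arbitrary Proximal Denoisers and Nonsmooth Nonconvex Data Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

A Plug-and-Play (PnP) method whose denoiser is a proximal map targets an explicit functional, but this map is available at one stepsize only. For nonsmooth data terms, Hurault, Leclaire and Papadakis proved convergence when the residual of the denoiser is $L$-Lipschitz with $L<1/2$, which makes the regularizer smooth. We allow both terms to be nonsmooth and nonconvex. Our single-loop variant of their Douglas–Rachford scheme accepts any regularization parameter and any proximal denoiser, even an expansive, non-injective or discontinuous one. If the data are bounded below and definable in an o-minimal structure, every bounded sequence of reconstructions converges with finite length. Boundedness is automatic for denoisers with bounded range. Under closedness and qualification conditions, the limit is a stationary point of the original functional. The proof rests on a finite-length theorem for proximal descent on a definable objective that changes at every iteration.

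## 1. Introduction

Variational image restoration looks for a minimizer of
$$F(z)=\lambda f(z)+\phi(z),\qquad z\in\mathbb R^n, \tag{1}$$
where $f$ measures the fit to the observation, $\phi$ encodes prior knowledge and $\lambda>0$ balances the two. The data term is often nonsmooth, as in inpainting or under Poisson noise. In phase retrieval it is also nonconvex.

Splitting algorithms handle such terms through the possibly set-valued map
$$\operatorname{Prox}_{\tau f}(x)=\arg\min_z\ f(z)+\tfrac1{2\tau}\|z-x\|^2 .$$
PnP methods (Venkatakrishnan et al., 2013) use a denoiser $D$ in place of $\operatorname{Prox}_\phi$. Hurault et al. (2022) showed that a gradient-step denoiser $D=\mathrm{Id}-\nabla g$ is such a proximal map when $\nabla g$ is $L$-Lipschitz with $L<1$. They deduced three convergence theorems. Two require $\nabla f$ to be $L_f$-Lipschitz with $\lambda L_f<1$. The third, their Theorem 4.4, covers every lower semicontinuous (lsc) $f$ that is bounded below, and every $\lambda$. It concerns the Douglas–Rachford splitting (DRS)
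$$y_{k+1}=D(x_k),\quad z_{k+1}\in\operatorname{Prox}_{\lambda f}(2y_{k+1}-x_k),\quad x_{k+1}=x_k+z_{k+1}-y_{k+1}, \tag{2}$$
and assumes that $L<1/2$ and that $\operatorname{Im}(D)$ is convex.

Even the condition $L<1$ forces $D$ to be a bijection of $\mathbb R^n$. It thus excludes thresholding operators and all denoisers with values in $[0,1]^n$, such as the minimum mean squared error (MMSE) denoiser of any prior on that cube. The usual remedy is to average $D$ with the identity, but this changes the functional being minimized.

**Contributions.** We let the weight of the identity tend to zero along the iterations.

- Theorem 4.1, the main result, proves that the whole sequence of reconstructions converges, with no Lipschitz, smoothness or injectivity assumption on the proximal denoiser. Each iteration calls the denoiser once and the proximal map of $f$ once.
- Theorem 4.3 is the finite-length result for moving objectives on which this proof depends.
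- Proposition 4.4 shows that constant parameters suffice for all $L<1$, and contains (2) as a special case. At $L=1$, the stepsize on the data term must in general tend to zero.

## 2. Related works

**Denoisers with contractive residual.** Hurault et al. (2024) enlarge the range of $\lambda$ for proximal gradient descent. They also remove the convexity of $\operatorname{Im}(D)$ from the analysis of DRS, under a further bound on $L$. The regularizer is in fact finite and smooth everywhere when $L<1$ (see Hurault, 2026). The threshold $1/2$ corresponds to the stepsize bound of Themelis & Patrinos (2020), which is tight for DRS.

**More general proximal denoisers.** Proximal maps are exactly the selections of subdifferentials of convex functions (Gribonval & Nikolova, 2020). MMSE denoisers are examples (Gribonval, 2011), and Park et al. (2023) study them in ADMM through the smoothness of the regularizer. Fang et al. (2024) and Pritchard & Parhi (2026) obtain convergence from the network architecture, with smooth data terms. Wei et al. (2025) treat convex nonsmooth $f$ and cocoercive denoisers, after a fixed averaging with the identity. Outside the convex case, we know of no published PnP convergence theorem in which both terms of (1) are nonsmooth.

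**Sums of nonsmooth functions.** Classical optimization leaves the proximal stepsizes to the user. In that setting, variable smoothing gives complexity bounds or subsequential convergence (Liu et al., 2019; Böhm & Wright, 2021), and Atenas & Solodov (2026) study splitting without smoothness. Our scheme combines two known ideas. One is continuation along the envelopes of Lasry & Lions (1986), as in Simões et al. (2021). The other is descent-ascent with vanishing dual regularization (Xu et al., 2023). The main new point is the convergence of the whole sequence.

**Tame geometry.** The Kurdyka–Łojasiewicz (KL) argument (Attouch et al., 2010) concerns a fixed objective. For a moving one, we control the motion of sublevel sets, following Bolte et al. (2010) and Daniilidis & Drusvyatskiy (2017). Our use of strips around finitely many critical curves is modelled on the proofs of Thom's gradient conjecture (Kurdyka et al., 2000; Kurdyka & Parusiński, 2006). Do et al. (2026) recently proved that conjecture for gradient flows in all o-minimal structures.

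## 3. Proximal denoisers and their relaxations

The noise level of the denoiser is fixed and omitted from the notation.

**Standing assumption.** The function $f$ is proper, lsc and bounded below. There is a convex $h:\mathbb R^n\to\mathbb R$ such that $D(x)\in\partial h(x)$ for all $x$, and $g=\frac12\|\cdot\|^2-h$ is bounded below. Adding constants, we take $f\ge0$ and $g\ge0$.

The assumption on $D$ holds whenever $D(x)\in\operatorname{Prox}_\psi(x)$ for some proper $\psi$ that is bounded below: take $h=(\psi+\frac12\|\cdot\|^2)^*$. The regularizer attached to $D$ is
$$\phi(z)=h^*(z)-\tfrac12\|z\|^2=\sup_x\ g(x)-\tfrac12\|x-z\|^2. \tag{3}$$
It is the proximal hull of $\psi$, and for $L<1$ it is the regularizer of Hurault et al. (2022). For $0<\mu\le\frac12$, set
$$D_\mu=(1-\mu)D+\mu\,\mathrm{Id},\qquad h_\mu=(1-\mu)h+\tfrac\mu2\|\cdot\|^2,\qquad \phi_\mu=h_\mu^*-\tfrac12\|\cdot\|^2,$$
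together with $X_\mu=(\partial h_\mu)^{-1}$ and $\hat\mu=\mu/(1-\mu)$.

Throughout, $\partial$ is the limiting subdifferential and $C$ is a constant that may change from line to line. The next proposition collects standard convex analysis.

**Proposition 3.1** (proof in Appendix A).

(i) *$\operatorname{Prox}_\phi=\partial h$ and $\phi\ge g$. Moreover, $z\in\partial h(x)$ if and only if $x-z\in\partial\phi(z)$.*

(ii) *$g(x)\le C(1+\|x\|^2)$ and $\|D(x)\|\le C(1+\|x\|)$.*

(iii) *$X_\mu$ is $1/\mu$-Lipschitz, $\mu\|X_\mu(z)\|\le\|z\|+\|D(0)\|$, $\nabla\phi_\mu=X_\mu-\mathrm{Id}$, and*
$$-\tfrac12\|u-z\|^2\le\phi_\mu(u)-\phi_\mu(z)-\langle\nabla\phi_\mu(z),u-z\rangle\le\tfrac1{2\mu}\|u-z\|^2 .$$

(iv) *$\phi_\mu(z)=\max_x\,(1-\mu)g(x)-\frac12\|x-z\|^2$, with maximizer $X_\mu(z)$, and*
$$\hat\mu\,\phi_\mu(z)=\min_y\ \mu\phi(y)+\tfrac12\|y-z\|^2.$$

(v) *If $0<\mu'\le\mu$, then $\mu'\|X_{\mu'}(z)-X_\mu(z)\|\le2(\mu-\mu')\|X_\mu(z)-z\|$.*

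## 4. Convergence analysis of PnP with nonsmooth terms

We call $z$ *stationary* if $0\in\lambda\partial f(z)+\partial\phi(z)$. This is equivalent to $0\in\partial F(z)$ when $\phi$ is $\mathcal C^1$, and implies it when $f$ is convex. By Proposition 3.1(i), it means that for some $x$,
$$z\in\partial h(x),\qquad z-x\in\lambda\partial f(z). \tag{4}$$
For a continuous denoiser, the first relation reads $z=D(x)$. We measure the violation of (4) by
$$\operatorname{res}(x,z)=\operatorname{dist}\big((x,z),\operatorname{gph}\partial h\big)+\operatorname{dist}\big(z-x,\lambda\partial f(z)\big).$$

"Definable" refers to one fixed, arbitrary o-minimal expansion of the real field. Semi-algebraic functions are always definable. Softplus networks and Poisson likelihoods are definable in $\mathbb R_{\exp}$, which is o-minimal (Wilkie, 1996). We assume definability of $f$ rather than the KL property, since the latter is not stable under sums.

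### 4.1. Convergence with an arbitrary proximal denoiser

From any $x_0,z_0\in\mathbb R^n$, we iterate
$$\begin{cases}y_{k+1}=D_{\mu_k}(x_k),\\ z_{k+1}\in\operatorname{Prox}_{\tau_k\lambda f}\big(z_k+\tau_k(z_k-x_k)\big),\\ x_{k+1}=x_k+\beta_k(z_{k+1}-y_{k+1}).\end{cases} \tag{5}$$
The variable $x_k$ tracks $X_{\mu_k}(z_k)$, so the second line is an inexact proximal gradient step on $\lambda f+\phi_{\mu_k}$. The parameters are
$$\mu_k=\mu_0(k+1)^{-a},\qquad\beta_k=\beta_0(k+1)^{-b},\qquad\tau_k=\tau_0(k+1)^{-c},$$
with $\mu_0\in(0,\frac12]$, $\beta_0\in(0,1]$ and $\tau_0>0$. The exponents are rational, with $a>0$, $b\ge0$ and $2a+b<c<1$. We also require one of the following:

- **(S1)** $2c+b>2+3a$;
- **(S2)** $b=0$, and $D$ is $(2/\beta_0)$-Lipschitz.

Condition (S1) does not involve the denoiser, so $(a,b,c)=(0.1,\,0.6,\,0.9)$ works for every problem. Condition (S2) allows $\beta_k\equiv1$ when $L\le1$.

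Let $\mathcal C$ be the interior of $\operatorname{dom}\phi$, which is the interior of $\operatorname{Im}(D)$ when $D$ is continuous. System (4) has no solution if the two domains are disjoint, so stationarity requires a qualification condition. Any of the following will do:

- **(Q1)** the closure of $\operatorname{dom}f$ lies in $\mathcal C$, as happens when $D$ is onto;
- **(Q2)** $f$ is finite and locally Lipschitz;
- **(Q3)** $f$ is convex and $\operatorname{dom}f$ meets $\mathcal C$.

**Theorem 4.1** (Convergence with an arbitrary proximal denoiser, proof in Appendix C). *For every $\lambda>0$, the iterates of (5) have the following properties.*

(i) *If $\operatorname{Im}(D)$ or $\operatorname{dom}f$ is bounded, then $(z_k)$ is bounded.*

(ii) *If $(x_k,z_k)$ is bounded, then $\min_{k\le K}\operatorname{res}(x_k,z_{k+1})=\mathcal O(K^{-a}+K^{-(1-c)/2})$.*

(iii) *If $f$ and $g$ are definable and $(z_k)$ is bounded, then $\sum_k\|z_{k+1}-z_k\|<\infty$. In particular, $z_k$ converges to a point $z^*$. Under (S2), so does $y_k$.*

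(iv) *In the setting of (iii), if $\partial f$ has closed graph and one of (Q1)–(Q3) holds, then $z^*$ is stationary for $\lambda f+\phi$.*

**Remark 4.2.** The graph of $\partial f$ is closed when $f$ is convex, when $f$ is continuous on a closed domain, and when $f=\|\cdot-y^{\rm obs}\|_0$. Parts (iii) and (iv) do not assume that the auxiliary sequence $(x_k)$ is bounded, and we do not claim that it converges. Under (S2) with $c=1/2$, part (ii) gives the rate $K^{-a}$ for any rational $a<1/4$. This is slower than the rate available for $L<1$, which Proposition 4.4 retains.

### 4.2. Descent on a moving objective

The curvature of $\lambda f+\phi_{\mu_k}$ may blow up as $k\to\infty$, and so may its values along the iterates. The following result replaces the KL argument.

**Theorem 4.3** (Finite length for a moving objective, proof in Appendix B). *Let $\Phi:[1,\infty)\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$ be definable. Let $t_k\to\infty$ with $\delta_k=t_{k+1}-t_k\in(0,1]$, and let $(u_k)$ be bounded with $\Phi(t_k,u_k)<\infty$. Suppose that there are $A\ge1$ and a rational $q>1$ such that, for all large $k$ and all $u$,*
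$$\Phi(t_{k+1},u_{k+1})+\frac{\|u_{k+1}-u_k\|^2}{A\delta_k}\le\Phi(t_{k+1},u)+\frac{A\|u-u_k\|^2}{\delta_k}+A\delta_k\,t_{k+1}^{-2q}. \tag{6}$$
*Then $\sum_k\|u_{k+1}-u_k\|<\infty$.*

The function $\Phi$ need not be continuous, bounded, monotone in $t$, or convergent as $t\to\infty$.

### 4.3. Constant parameters for a contractive residual

When $L<1$, it suffices to give the data term its own stepsize in (2):
$$y_{k+1}=D(x_k),\quad z_{k+1}\in\operatorname{Prox}_{\tau\lambda f}\big((1+\tau)y_{k+1}-\tau x_k\big),\quad x_{k+1}=x_k+z_{k+1}-y_{k+1}. \tag{7}$$
This is an instance of the adaptive DRS of Dao & Phan (2019). With $\kappa=1+1/\tau$, let
$$E(x,z)=\lambda f(z)+g(x)-\tfrac12\|x-z\|^2+\tfrac\kappa2\|z-D(x)\|^2,\qquad E_k=E(x_k,z_{k+1}).$$
For $\tau=1$, scheme (7) is (2) and $E_k$ is the Douglas–Rachford envelope.

**Proposition 4.4** (proof in Appendix D). *Let $g$ be $\mathcal C^2$ with $L$-Lipschitz gradient, and let $\tau>0$ satisfy $\tau L<1-L$. For every $\lambda>0$, the iterates of (7) have the following properties.*

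(i) *$(E_k)$ is nonincreasing and converges.*

(ii) *$\sum_k\|y_k-z_k\|^2<\infty$, so $\min_{k\le K}\|y_k-z_k\|^2=\mathcal O(1/K)$.*

(iii) *For every cluster point $x^*$ of $(x_k)$, the point $D(x^*)$ is stationary.*

(iv) *If $f$ and $g$ are definable and $(x_k)$ is bounded, then $(x_k)$ converges, and $y_k$ and $z_k$ tend to the same stationary point.*

**Remark 4.5.** Constant stepsizes fail at $L=1$. Take $n=\lambda=1$, $f(z)=\frac12(|z|-1)^2$, and let $D$ be soft thresholding at level $2$, so that $\phi=2|\cdot|$. The only stationary point is $0$. However, every $z\in\operatorname{Prox}_{\tau f}(w)$ satisfies
$$|z|=\frac{|w|+\tau}{1+\tau}\ge\frac{\tau}{1+\tau}.$$
Outputs of $\operatorname{Prox}_{\tau_kf}$ can therefore converge to a stationary point only if $\tau_k\to0$, whatever the inputs.

## 5. Examples

For many denoisers, Theorem 4.1 leaves nothing to be checked along the iterations.

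**Corollary 5.1.** *Let $h$ be globally Lipschitz, let $f$ and $h$ be definable, and assume (Q2) or (Q3). For every $\lambda>0$ and every initialization, the sequence $(z_k)$ of (5) converges with finite length to a stationary point of $\lambda f+\phi$.*

*Proof.* The set $\operatorname{Im}(D)$ is bounded, and $\partial f$ has closed graph under (Q2) or (Q3). Apply parts (i), (iii) and (iv) of Theorem 4.1. ∎

**Denoisers.** The corollary covers any subgradient selection of an input-convex network with ReLU or Softplus activations, with no bound on the weights. It also covers the MMSE denoiser of an empirical prior on images $\xi_1,\dots,\xi_m$, for which
$$h(x)=\sigma^2\log\Big(\tfrac1m\sum_i\exp\big((\langle\xi_i,x\rangle-\tfrac12\|\xi_i\|^2)/\sigma^2\big)\Big).$$

**Data terms.** The phase retrieval loss $\big\||Hz|-y^{\rm obs}\big\|_1$ satisfies (Q2). The inpainting constraint and the Poisson negative log-likelihood satisfy (Q3) whenever their domain meets $\mathcal C$.

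## 6. Conclusion

A PnP method can be made to converge for any definable proximal denoiser with potential bounded below, even when the data term is nonsmooth and nonconvex. The averaging that makes the regularizer smooth can be removed gradually, so that the limit refers to the original denoiser. The cost is a vanishing stepsize, which is unavoidable at $L=1$ in the sense of Remark 4.5. We have not tested (5) numerically, and we do not claim that its rate is optimal.

## References

- Atenas, F. and Solodov, M. Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity. arXiv:2611.35197, 2026.
- Attouch, H., Bolte, J., Redont, P. and Soubeyran, A. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.*, 2010.
- Böhm, A. and Wright, S. J. Variable smoothing for weakly convex composite functions. *J. Optim. Theory Appl.*, 2021.
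- Bolte, J., Daniilidis, A., Lewis, A. and Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
- Bolte, J., Daniilidis, A., Ley, O. and Mazet, L. Characterizations of Łojasiewicz inequalities. *Trans. Amer. Math. Soc.*, 2010.
- Daniilidis, A. and Drusvyatskiy, D. Sweeping by a tame process. *Ann. Inst. Fourier*, 2017.
- Dao, M. N. and Phan, H. M. Adaptive Douglas–Rachford splitting algorithm for the sum of two operators. *SIAM J. Optim.*, 2019.
- Do, T., Jentzen, A. and Kuckuck, B. On the gradient conjecture at infinity. arXiv:2610.29211, 2026.
- Fang, Z., Buchanan, S. and Sulam, J. What's in a prior? Learned proximal networks for inverse problems. *ICLR*, 2024.
- Gribonval, R. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- Gribonval, R. and Nikolova, M. A characterization of proximity operators. *J. Math. Imaging Vis.*, 2020.
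- Hurault, S. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.
- Hurault, S., Leclaire, A. and Papadakis, N. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. *ICML*, 2022.
- Hurault, S., Chambolle, A., Leclaire, A. and Papadakis, N. Convergent plug-and-play with proximal denoiser and unconstrained regularization parameter. *J. Math. Imaging Vis.*, 2024.
- Kurdyka, K., Mostowski, T. and Parusiński, A. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.
- Kurdyka, K. and Parusiński, A. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*, 2006.
- Lasry, J.-M. and Lions, P.-L. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- Liu, T., Pong, T. K. and Takeda, A. A successive difference-of-convex approximation method for a class of nonconvex nonsmooth optimization problems. *Math. Program.*, 2019.
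- Park, C., Shoushtari, S., Gan, W. and Kamilov, U. S. Convergence of nonconvex PnP-ADMM with MMSE denoisers. arXiv:2311.18810, 2023.
- Pritchard, H. and Parhi, R. Plug-and-play methods provably converge even with improperly trained denoisers. arXiv:2609.33087, 2026.
- Rosenlicht, M. Hardy fields. *J. Math. Anal. Appl.*, 1983.
- Simões, M., Themelis, A. and Patrinos, P. Lasry–Lions envelopes and nonconvex optimization: a homotopy approach. *EUSIPCO*, 2021.
- Themelis, A. and Patrinos, P. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 2020.
- van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- van den Dries, L. An intermediate value property for first-order differential polynomials. *Quad. Mat.*, 2000.
- Venkatakrishnan, S. V., Bouman, C. A. and Wohlberg, B. Plug-and-play priors for model based reconstruction. *GlobalSIP*, 2013.
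- Wei, D. et al. Learning cocoercive conservative denoisers via Helmholtz decomposition for Poisson imaging inverse problems. arXiv:2505.08909, 2025.
- Wilkie, A. J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
- Xu, Z., Zhang, H., Xu, Y. and Lan, G. A unified single-loop alternating gradient projection algorithm for nonconvex–concave and convex–nonconcave minimax problems. *Math. Program.*, 2023.

## Appendix A. Proof of Proposition 3.1

(i) By (3), $\operatorname{Prox}_\phi(x)=\arg\min_z h^*(z)-\langle x,z\rangle=\partial h(x)$, and $\partial\phi=\partial h^*-\mathrm{Id}$. Taking $x=z$ in (3) gives $\phi\ge g$.

(ii) The first bound holds because $h$ has an affine minorant. The second then follows from the Fenchel equality, which gives
$$0\le\phi(D(x))=g(x)-\tfrac12\|x-D(x)\|^2.$$

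(iii) Since $h_\mu$ is $\mu$-strongly convex, $h_\mu^*$ is convex with $1/\mu$-Lipschitz gradient $X_\mu$. This gives the gradient formula and the two-sided inequality. The bound on $X_\mu$ follows from $X_\mu((1-\mu)D(0))=0$.

(iv) The first formula restates the definition of $h_\mu^*$. The conjugate of the sum defining $h_\mu$ is
$$h_\mu^*(z)=\min_y\ (1-\mu)h^*(y)+\tfrac1{2\mu}\|z-(1-\mu)y\|^2.$$
Substituting $h^*=\phi+\frac12\|\cdot\|^2$ gives $\phi_\mu(z)=\min_y(1-\mu)\phi(y)+\frac{1-\mu}{2\mu}\|y-z\|^2$.

(v) Let $x=X_\mu(z)$, so that $z=(1-\mu)p+\mu x$ with $p\in\partial h(x)$. Then $x=X_{\mu'}(z')$ for
$$z'=(1-\mu')p+\mu'x=z-\frac{\mu-\mu'}{1-\mu}(x-z).$$
The claim follows because $X_{\mu'}$ is $1/\mu'$-Lipschitz. ∎

## Appendix B. Proof of Theorem 4.3

We use the following facts (van den Dries, 1998).

- Sets described by first-order formulas in definable data are definable. Definable families of nonempty sets have definable selections.
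- Finitely many definable sets and functions admit a common finite decomposition into $\mathcal C^2$ cells on which the functions are $\mathcal C^2$. In the plane, for large first coordinate $t$, the cells are graphs of functions of $t$ and the *bands* between consecutive graphs.
- A definable set whose fibers have dimension $j$ over a base of dimension $i$ has dimension $i+j$.
- A definable function of one variable is piecewise $\mathcal C^1$ and monotone, and the number of pieces is bounded in any definable family. Hence the curves of a definable family contained in a bounded set have uniformly bounded length.

### B.1. Motion of a definable family of sets

The first lemma is a two-parameter form of the desingularization of Daniilidis & Drusvyatskiy (2017).

**Lemma B.1.** *Let $(S_p)_{p\in\mathbb R^2}$ be a definable family of subsets of an open ball $B\subset\mathbb R^N$. There are a definable dense open set $O\subset\mathbb R^2$ and a bounded definable $\mathcal C^2$ map $\Theta$ from $O$ to a Euclidean space such that, for every $\mathcal C^1$ path $p:[0,1]\to O$ and every $u\in S_{p(0)}$,*
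$$\operatorname{dist}(u,S_{p(1)})\le\operatorname{length}(\Theta\circ p).$$

*Proof.* We may discard finitely many closed definable sets of parameters of dimension at most one. On the interior of $\{p:S_p=\emptyset\}$, take $\Theta=0$. It remains to treat the interior of $\{p:S_p\ne\emptyset\}$.

There, $\rho(p,u)=\operatorname{dist}(u,S_p)$ is bounded, definable and $1$-Lipschitz in $u\in B$. It is $\mathcal C^1$ on a definable dense open set $U$. By the dimension formula, we may assume that every fiber $U_p$ is dense in $B$. Together with the Lipschitz property in $u$, this makes $\rho$ continuous.

Along a $\mathcal C^1$ path $(p(s),u(s))$ in $U$, put $\vartheta=(u,\rho(p,u))$. Since $\|\nabla_u\rho\|\le1$, the chain rule gives
$$|\langle\nabla_p\rho,p'\rangle|\le2\|\vartheta'\|. \tag{8}$$

We claim that $G_p=\{\nabla_p\rho(p,u):u\in U_p\}$ is bounded for $p$ outside a set of dimension at most one. Otherwise, for some $i$, we have $\sup_u|\partial_{p_i}\rho(p,u)|=\infty$ along a segment $I$ parallel to the $i$th axis. Choose $u_R(p)\in U_p$, definably in $R>0$ and $p\in I$, with $|\partial_{p_i}\rho(p,u_R(p))|\ge R$. By (8), the associated curves $\vartheta_R$ have length at least $R|I|/2$. This contradicts the uniform length bound.

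Now choose $u_1(p),u_2(p)\in U_p$ definably so that $w_i=\nabla_p\rho(p,u_i(p))$ satisfy
$$\|w_1\|\ge\tfrac12\sup_{w\in G_p}\|w\|,\qquad\operatorname{dist}(w_2,\mathbb Rw_1)\ge\tfrac12\sup_{w\in G_p}\operatorname{dist}(w,\mathbb Rw_1).$$
Every $w\in G_p$ can then be written $\alpha_1w_1+\alpha_2w_2$ with $|\alpha_2|\le2$ and $|\alpha_1|\le6$. Set $\vartheta_i(p)=(u_i(p),\rho(p,u_i(p)))$ and $\Theta=16(\vartheta_1,\vartheta_2)$, and restrict to a dense open set where $\Theta$ is $\mathcal C^2$. By (8),
$$|\langle\nabla_p\rho(p,u),\xi\rangle|\le\|d\Theta(p)\xi\|\qquad(u\in U_p,\ \xi\in\mathbb R^2). \tag{9}$$

Suppose first that the path $p$ is a segment. The set $\{(s,u):(p(s),u)\notin U\}$ has dimension at most $N$. Hence, for a dense set of $u$, only finitely many $s$ are exceptional. For these $u$, integrating (9) gives
$$|\rho(p(1),u)-\rho(p(0),u)|\le\operatorname{length}(\Theta\circ p).$$
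This extends to all $u\in B$ by continuity, and to all $\mathcal C^1$ paths by polygonal approximation. ∎

### B.2. A width that dominates its own motion

We will use strips of width $\varepsilon(t)$, and the sets attached to them must move with speed at most $\varepsilon(t)$. Since these sets depend on $\varepsilon$, this requirement is a differential inequality. We solve it with two classical arguments from the theory of Hardy fields (Rosenlicht, 1983; van den Dries, 2000).

**Lemma B.2.** *Let $O\subset\mathbb R^2$ be definable, open and dense, let $\Theta$ be a bounded definable $\mathcal C^2$ map on $O$, and let $q>1$ be rational. There is an integrable $\mathcal C^1$ function $\varepsilon$ on some $[T,\infty)$, with graph in $O$, such that*
$$\varepsilon(t)\ge t^{-q},\qquad-\varepsilon\le\varepsilon'\le0,\qquad\Big\|\frac d{dt}\Theta(t,\varepsilon(t))\Big\|\le\varepsilon(t).$$

*Proof.* All assertions are for large $t$. Write $(t,\eta)$ for the coordinates. Take a cell decomposition compatible with $O$, the graphs $\eta=t^{-q}$ and $\eta=1$, the set $\{\partial_\eta\Theta=0\}$, and the set
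$$G=\Big\{(t,\eta)\in O:\min_{\zeta\in\mathbb R}\|\partial_t\Theta+\zeta\partial_\eta\Theta\|<\eta\Big\}.$$
Between the two graphs there is a band $V=\{\eta_-(t)<\eta<\eta_+(t)\}\subset O$ with $\eta_-$ integrable and $\eta_+$ not integrable. The definable ratio $\eta_-/\eta_+$ must tend to $0$. Thus $\eta_1=2\eta_-$ and $\eta_2=\eta_+/2$ have their graphs in $V$, and $\eta_1<\eta_2$.

The bounded definable curve $\Theta(t,\eta_2(t))$ has integrable speed. This speed is therefore eventually smaller than $\eta_2$, and it follows that $V\subset G$.

If the speed of $\Theta(t,\eta_1(t))$ is eventually at most $\eta_1$, take $\varepsilon=\eta_1$ and $\zeta(t,\eta)=\eta_1'(t)$. This case occurs in particular when $\partial_\eta\Theta=0$ on $V$.

Otherwise $\partial_\eta\Theta\neq0$ on $V$, and the equation $\|\partial_t\Theta+\zeta\partial_\eta\Theta\|=\eta$ has two simple roots $\zeta_-<\zeta_+$. They are definable and $\mathcal C^1$ on $V$. On the graph of $\eta_2$ we have $\zeta_-<\eta_2'<\zeta_+$. On the graph of $\eta_1$, one of two cases holds for all $t\ge T$.

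- If $\eta_1'<\zeta_-$, set $\zeta=\zeta_-$. The region $\eta_1\le\eta\le\eta_2$ is forward invariant for $\eta'=\zeta(t,\eta)$.
- If $\eta_1'>\zeta_+$, set $\zeta=\zeta_+$. The region is backward invariant. For $T'>T$, the initial values at $T$ of solutions that remain in it on $[T,T']$ form a nonempty compact set. These sets are nested, so they have a common point.

In both cases some solution $\varepsilon$ stays in the region for all $t\ge T$, and the speed of $\Theta(t,\varepsilon(t))$ equals $\varepsilon(t)$.

It remains to show that $\varepsilon$ does not oscillate. Let $\gamma$ be a definable function with graph in $V$. Then $\zeta(t,\gamma)-\gamma'$ is eventually positive, negative or zero. In the first two cases, $\varepsilon$ can meet $\gamma$ only by crossing it in one fixed direction. In the last case, uniqueness of solutions shows that $\varepsilon-\gamma$ vanishes identically or never. So $\varepsilon-\gamma$ eventually has constant sign. By cell decomposition, every definable function on $V$ eventually has constant sign along the graph of $\varepsilon$.

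Apply this to the coordinates of $\partial_t\Theta+\zeta\partial_\eta\Theta$. The coordinates of $\Theta(t,\varepsilon(t))$ are then bounded and monotone, so this curve has integrable speed. Hence $\varepsilon$ is integrable in all cases. Applying it to $\zeta$ shows that $\varepsilon$ is monotone, hence nonincreasing. Applying it to $\zeta+\eta$ gives $\varepsilon'+\varepsilon\ge0$, because the opposite sign would force exponential decay and contradict $\varepsilon\ge t^{-q}$. ∎

### B.3. Proof of the theorem

Let $B$ be an open ball containing $(u_k)$. Put $\ell_k=\Phi(t_k,u_k)$ and $r_k=\|u_{k+1}-u_k\|$. The index $k$ is always large, and families of sets are taken to be empty where they are not defined.

**Step 1: critical curves.** Apply Lemma B.1 to $S(t,\ell)=\{u\in B:\Phi(t,u)\le\ell\}$. For large $t$, there are definable functions $\gamma_1<\dots<\gamma_m$, with $m\ge1$, whose graphs cut the half-plane into bands $V_0,\dots,V_m\subset O$ on which every $\partial_\ell\Theta_i$ has constant sign. On each band let
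$$\Psi=\sum_i\operatorname{sign}(\partial_\ell\Theta_i)\,\Theta_i.$$
After subdividing, we may assume that $\partial_\ell^2\Psi$ also has constant sign on each band.

The function $\Psi$ is bounded, and nondecreasing in $\ell$ on each band. If $(t,\ell)$ and $(t,\ell')$ lie in one band and $\ell\le\ell'$, Lemma B.1 gives
$$\operatorname{dist}(u,S(t,\ell))\le\Psi(t,\ell')-\Psi(t,\ell)\qquad\text{for }u\in S(t,\ell'). \tag{10}$$
Let $P=2\sup|\Psi|$. Integrating the monotone function $\partial_\ell\Psi(t,\cdot)$ on the side of $\ell$ where it is larger gives
$$\partial_\ell\Psi(t,\ell)\le\frac P{\min_i|\ell-\gamma_i(t)|}. \tag{11}$$

**Step 2: choice of the width.** Consider the following bounded definable families, indexed by $(t,\eta)$:
$$S'_i=\{(u,v)\in B\times[-1,1]:\Phi(t,u)\le\gamma_i(t)+v\eta\},\qquad1\le i\le m,$$
$$S''_j=\{(u,\Psi(t,\ell)):(t,\ell)\in V_j,\ u\in S(t,\ell)\},\qquad0\le j\le m.$$
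Apply Lemma B.1 to each family, intersect the open sets and concatenate the maps. Let $\varepsilon$ be given by Lemma B.2 for the resulting map. Put $\varepsilon_k=\varepsilon(t_k)$ and $\pi_k=\delta_k\varepsilon_{k+1}$. From $-\varepsilon\le\varepsilon'\le0$ and $\delta_k\le1$, we get
$$\pi_k\le\int_{t_k}^{t_{k+1}}\varepsilon<3\pi_k.$$
Hence $\sum\pi_k<\infty$, and each family has the following property.

(∗) *Every point of the set at $(t_k,\varepsilon_k)$ lies within $3\pi_k$ of a point of the set at $(t_{k+1},\varepsilon_{k+1})$.*

Moreover, since $t_{k+1}^{-q}\le\varepsilon_{k+1}$, inequality (6) gives
$$\ell_{k+1}+\frac{r_k^2}{A\delta_k}\le\Phi(t_{k+1},u)+10A\pi_k\varepsilon_{k+1}\qquad\text{if }\|u-u_k\|\le3\pi_k. \tag{12}$$

**Step 3: near a critical curve.** Fix $i$. Let $v_k=(\ell_k-\gamma_i(t_k))/\varepsilon_k$, and let $\bar v_k$ be its projection onto $[-1,1]$.

If $v_k\le1$, then $(u_k,\bar v_k)\in S_i'(t_k,\varepsilon_k)$. By (∗), there is $u$ within $3\pi_k$ of $u_k$ such that
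$$\Phi(t_{k+1},u)\le\gamma_i(t_{k+1})+(\bar v_k+3\pi_k)\varepsilon_{k+1}.$$
Inserting this in (12) and dividing by $\varepsilon_{k+1}$ gives
$$v_{k+1}+\frac{r_k^2}{A\pi_k}\le\bar v_k+13A\pi_k. \tag{13}$$
Consequently $\bar v_{k+1}\le\bar v_k+13A\pi_k$, and this last inequality is trivial if $v_k>1$. So $(\bar v_k)$ converges.

If the limit lies in $(-1,1)$, then eventually $v_k=\bar v_k$, and summing (13) gives $\sum r_k^2/\pi_k<\infty$. By Cauchy–Schwarz, $\sum r_k<\infty$.

**Step 4: away from the critical curves.** Otherwise the limit is $\pm1$ for every $i$. Then $(t_k,\ell_k)$ eventually stays in one band $V_j$, and
$$\min_i|\ell_k-\gamma_i(t_k)|\ge\varepsilon_k/2. \tag{14}$$
Let $\psi_k=\Psi(t_k,\ell_k)$. By (∗) for $S_j''$, there are $\ell'$ with $(t_{k+1},\ell')\in V_j$ and $u'\in S(t_{k+1},\ell')$ such that
$$\|u'-u_k\|\le3\pi_k,\qquad\Psi(t_{k+1},\ell')\le\psi_k+3\pi_k.$$

Suppose that $\ell'\ge\ell_{k+1}$. By (10), there is $u\in S(t_{k+1},\ell_{k+1})$ with $\|u-u_k\|\le\psi_k-\psi_{k+1}+7\pi_k$. Using this $u$ in (6) gives $r_k^2\le A^2(\|u-u_k\|^2+\pi_k^2)$, so
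$$r_k\le A(\psi_k-\psi_{k+1}+8\pi_k).$$

Suppose instead that $\ell'<\ell_{k+1}$. Using $u'$ in (12) gives
$$r_k\le4A\pi_k,\qquad\ell_{k+1}-\ell'\le10A\pi_k\varepsilon_{k+1}\le\varepsilon_{k+1}/4.$$
By (11) and (14), $\partial_\ell\Psi(t_{k+1},\cdot)\le4P/\varepsilon_{k+1}$ on $[\ell',\ell_{k+1}]$. Hence $\psi_{k+1}\le\psi_k+(3+40AP)\pi_k$.

In both cases $r_k\le A(\psi_k-\psi_{k+1})+C\pi_k$. Since $(\psi_k)$ is bounded, $\sum r_k<\infty$. ∎

## Appendix C. Proof of Theorem 4.1

Set $\omega_k=\beta_k\mu_k/2$. The condition $2a+b<c<1$ gives
$$k\omega_k\to\infty,\qquad\frac{\tau_k}{\omega_k\mu_k}\to0,\qquad\sum\tau_k=\infty. \tag{15}$$
We write
$$\bar x_k=X_{\mu_k}(z_k),\quad e_k=\|x_k-\bar x_k\|,\quad d_k=\|z_{k+1}-z_k\|,\quad R_k=1+\max_{j\le k}\|z_j\|.$$
We also define a discounted sum of past steps by $s_0=0$ and
$$s_{k+1}=(1-\omega_k)s_k+d_k. \tag{16}$$

### C.1. The tracking error

**Lemma C.1.** *There is a rational $\theta>0$ such that, with $\chi_k=k^{c-1-\theta}$, we have $e_k\le s_k/\mu_k+CR_k\chi_k$ for all large $k$.*

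*Proof.* Let $\nu=\min\{1-a-b,(b-a)/2\}$ under (S1), and $\nu=1-a$ under (S2). The conditions on the exponents give $\theta:=c+\nu-a-1>0$ and $0<\nu<1$. It suffices to prove
$$\mu_ke_k\le s_k+C_3R_kk^{-\nu} \tag{17}$$
for some constant $C_3$.

Let $x'=X_{\mu_k}(z_{k+1})$. By Proposition 3.1(iii),
$$\mu_k\|x_k-x'\|\le\mu_ke_k+d_k,\qquad\mu_k\|x'\|\le CR_{k+1}.$$
We claim that, for some $C_2$ and all large $k$,
$$\mu_k\|x_{k+1}-x'\|\le(1-\omega_k)\max\{\mu_ke_k+d_k,\ C_2R_{k+1}k^{-\nu}\}. \tag{18}$$

Under (S2), the map $T_k(x)=x+\beta_0(z_{k+1}-D_{\mu_k}(x))$ fixes $x'$. It is the gradient of a function whose curvature lies between $-1+2\mu_k-\beta_0\mu_k$ and $1-\beta_0\mu_k$. Since $\beta_0\le1$, it is $(1-\beta_0\mu_k)$-Lipschitz, and (18) follows.

Under (S1), Proposition 3.1(ii) gives $\|y_{k+1}-z_{k+1}\|\le C(\|x_k-x'\|+R_{k+1}/\mu_k)$. Strong monotonicity of $\partial h_{\mu_k}$ then yields
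$$\mu_k^2\|x_{k+1}-x'\|^2\le(1-2\beta_k\mu_k+C_1\beta_k^2)\,\mu_k^2\|x_k-x'\|^2+C_1\beta_k^2R_{k+1}^2 .$$
Condition (S1) implies $b>a$, so eventually $C_1\beta_k\le\mu_k/2$. Let $M$ be the maximum in (18). Since $\nu\le(b-a)/2$, a large $C_2$ ensures $M^2\ge2C_1R_{k+1}^2\beta_k/\mu_k$. The right-hand side above is then at most $(1-\beta_k\mu_k)M^2\le(1-\omega_k)^2M^2$. This proves (18).

Enlarging $C_2$ if necessary, Proposition 3.1(v) gives
$$\mu_{k+1}\|\bar x_{k+1}-x'\|\le C_2R_{k+1}/k.$$
Thus, if (17) holds at $k$ with $C_3\ge C_2$, then
$$\mu_{k+1}e_{k+1}\le s_{k+1}+R_{k+1}\big[(1-\omega_k)C_3k^{-\nu}+C_2/k\big].$$
Fix $k_0$ beyond which (18) holds and $k\omega_k\ge2$. Since $\nu\le1-a-b$, we can choose $C_3$ so that (17) holds at $k_0$ and $C_2/k\le C_3\omega_kk^{-\nu}/2$ for all $k\ge k_0$. The bracket is then at most $(1-\omega_k/2)C_3k^{-\nu}\le C_3(k+1)^{-\nu}$, which completes the induction. ∎

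Note that $\sum\tau_k\chi_k<\infty$ and $\chi_k\le1$.

### C.2. Descent in an augmented variable

We treat $s_k$ as an additional coordinate. Put
$$W_k=\frac{\omega_k}{8\tau_k},\qquad\Phi_k(z,s)=\lambda f(z)+\phi_{\mu_k}(z)+W_ks^2,\qquad\Delta_k=2d_k^2+\omega_k^2s_k^2.$$
By (16), $|s_{k+1}-s_k|\le\max\{d_k,\omega_ks_k\}$. Hence
$$\|(z_{k+1},s_{k+1})-(z_k,s_k)\|^2\le\Delta_k. \tag{19}$$

**Lemma C.2.** *For all large $k$ and all $(z,s)\in\mathbb R^n\times\mathbb R$,*
$$\Phi_k(z_{k+1},s_{k+1})+\frac{\Delta_k}{16\tau_k}\le\Phi_k(z,s)+\frac{\|z-z_k\|^2+|s-s_k|^2}{\tau_k}+C\tau_kR_k^2\chi_k^2. \tag{20}$$

*Proof.* We drop the index $k$ from $\mu,\tau,\omega,W$ and write $F_\mu=\lambda f+\phi_\mu$. The definition of $z_{k+1}$ gives
$$\lambda f(z_{k+1})+\langle x_k-z_k,z_{k+1}-z\rangle+\frac{d_k^2}{2\tau}\le\lambda f(z)+\frac{\|z-z_k\|^2}{2\tau}.$$
The vector $x_k-z_k$ is at distance $e_k$ from $\nabla\phi_\mu(z_k)$. By Proposition 3.1(iii),
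$$F_\mu(z_{k+1})+\Big(\frac1{2\tau}-\frac1{2\mu}\Big)d_k^2\le F_\mu(z)+\Big(\frac1{2\tau}+\frac12\Big)\|z-z_k\|^2+e_k(d_k+\|z-z_k\|).$$
For large $k$ we have $\tau\le\mu/4$. Using $e_kr\le r^2/(8\tau)+2\tau e_k^2$ twice, we get
$$F_\mu(z_{k+1})+\frac{d_k^2}{4\tau}\le F_\mu(z)+\frac{\|z-z_k\|^2}\tau+4\tau e_k^2.$$
By Lemma C.1 and (15),
$$4\tau e_k^2\le\frac{\omega^2s_k^2}{64\tau}+C\tau R_k^2\chi_k^2.$$
By convexity, $s_{k+1}^2\le(1-\omega)s_k^2+d_k^2/\omega$, that is,
$$Ws_{k+1}^2+\frac{\omega^2s_k^2}{8\tau}\le Ws_k^2+\frac{d_k^2}{8\tau}.$$
Finally,
$$Ws_k^2\le Ws^2+2Ws_k|s-s_k|\le Ws^2+\frac{\omega^2s_k^2}{64\tau}+\frac{|s-s_k|^2}\tau.$$
Adding the last four displayed inequalities gives (20). ∎

Let $\mathcal E_k=\Phi_{k-1}(z_k,s_k)$, which is finite and nonnegative for $k\ge1$. By (15),
$$(W_k-W_{k-1})s_k^2\le CW_ks_k^2/k=o(1)\,\Delta_k/\tau_k.$$
Taking $(z,s)=(z_k,s_k)$ in (20) therefore gives, for large $k$,
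$$\mathcal E_{k+1}+\frac{\Delta_k}{32\tau_k}\le\mathcal E_k-\phi_{\mu_{k-1}}(z_k)+\phi_{\mu_k}(z_k)+C\tau_kR_k^2\chi_k^2. \tag{21}$$
Proposition 3.1(iv) and $\phi\ge0$ imply $\hat\mu_k\phi_{\mu_k}\le\hat\mu_{k-1}\phi_{\mu_{k-1}}$. Also $\mathcal E_k-\phi_{\mu_{k-1}}(z_k)\ge0$ and $\hat\mu_k\le\hat\mu_{k-1}\le1$. Multiplying (21) by $\hat\mu_k$, we obtain
$$\hat\mu_k\mathcal E_{k+1}\le\hat\mu_{k-1}\mathcal E_k+C\tau_kR_k^2\chi_k^2. \tag{22}$$

We will also use
$$v_k:=z_k-x_k+\frac{z_k-z_{k+1}}{\tau_k}\in\lambda\partial f(z_{k+1}),\qquad p_k:=z_k-\hat\mu_k(\bar x_k-z_k)\in\partial h(\bar x_k). \tag{23}$$
Finally, set $\Lambda_k=d_k/\tau_k+e_k$. If $(z_k)$ is bounded, Lemma C.1 and (15) give, for large $k$,
$$\tau_k\Lambda_k\le d_k+\omega_ks_k+C\tau_k\chi_k. \tag{24}$$

### C.3. Proof of the four assertions

**(i)** The case of bounded $\operatorname{dom}f$ is immediate. If $\operatorname{Im}(D)$ is bounded, then $h$ is Lipschitz, so $\operatorname{dom}\phi=\operatorname{dom}h^*$ is bounded. Sum (22) from an index beyond which $C\sum\tau_j\chi_j^2\le1/8$. By Proposition 3.1(iv),
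$$\tfrac12\operatorname{dist}(z_{k+1},\operatorname{dom}\phi)^2\le\hat\mu_k\mathcal E_{k+1}\le C+R_k^2/8.$$
Thus $\|z_{k+1}\|\le C+R_k/2$, and $(R_k)$ is bounded.

**(ii)** By parts (iv) and (ii) of Proposition 3.1 and the boundedness of $(x_k)$,
$$\phi_{\mu_k}(z_k)-\phi_{\mu_{k-1}}(z_k)\le(\mu_{k-1}-\mu_k)g(\bar x_k)\le C\frac{\mu_k}k(1+e_k^2)\le C\frac{\mu_k}k+C\frac{s_k^2}{k\mu_k}.$$
The first term on the right is summable. The second is $o(1)\Delta_k/\tau_k$ by (15). Hence (21) gives $\sum\Delta_k/\tau_k<\infty$, and (24) gives $\sum\tau_k\Lambda_k^2<\infty$.

It follows that some $k\in[K/2,K]$ satisfies $\Lambda_k\le CK^{-(1-c)/2}$. By (23), $\operatorname{res}(x_k,z_{k+1})\le C(\Lambda_k+\mu_k)$, which proves the rate.

**(iii)** By (22), the sequence $\hat\mu_kW_ks_{k+1}^2$ is bounded. Since $\mu_kW_k\to\infty$, we get $s_k\to0$, so $u_k=(z_k,s_k)$ is bounded.

Let $t_k=k^{1-c}$. Then $\delta_k=t_{k+1}-t_k$ lies in $(0,1]$ and is comparable to $\tau_k$. Moreover, $\chi_k=t_k^{-q}$ with $q=1+\theta/(1-c)$. Define $\Phi(t,\cdot)$ by replacing $k+1$ with $t^{1/(1-c)}$ in the formula for $\Phi_k$, so that $\Phi(t_{k+1},\cdot)=\Phi_k$. This function is definable, by Proposition 3.1(iv) and the rationality of the exponents.

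Inequalities (19) and (20) now give (6) for a large enough $A$. By Theorem 4.3, $\sum d_k<\infty$.

Under (S2), put $\rho_k=\|z_{k+1}-y_{k+1}\|$. Applying the contraction $T_k$ to $x_k$ and to $x_{k+1}=T_k(x_k)$ gives
$$\|z_{k+1}-D_{\mu_k}(x_{k+1})\|\le(1-\omega_k)\rho_k.$$
By (17), $\mu_k\|x_k\|$ is bounded, so $\|D_{\mu_{k+1}}(x_{k+1})-D_{\mu_k}(x_{k+1})\|\le C/k=o(\omega_k)$. Therefore
$$\rho_{k+1}\le(1-\omega_k)\rho_k+d_{k+1}+o(\omega_k).$$
Since $\sum\omega_k=\infty$ and $\sum d_k<\infty$, we conclude that $\rho_k\to0$.

**(iv)** Summing (16) gives $\sum\omega_ks_k\le\sum d_k<\infty$. By (24), $\sum\tau_k\Lambda_k<\infty$. Since $\sum\tau_k=\infty$, there is a subsequence along which $\Lambda_k\to0$. We restrict to it, so that
$$v_k+\bar x_k-z_k\to0. \tag{25}$$

Suppose that $\bar x_k$ has a cluster point $x^*$. Along a further subsequence, $p_k\to z^*$ and $v_k\to z^*-x^*$. The graphs of $\partial h$ and $\partial f$ are closed, so (23) shows that $(x^*,z^*)$ solves (4).

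It remains to exclude $\|\bar x_k\|\to\infty$. Under (Q2), $(v_k)$ is bounded, so this is impossible by (25). Otherwise, pass to a subsequence along which $\bar x_k/\|\bar x_k\|\to w$.

Every $y\in\mathcal C=\operatorname{int}\operatorname{dom}h^*$ belongs to $\partial h(x)$ for some $x$. Monotonicity of $\partial h_{\mu_k}$ gives
$$\langle z_k-(1-\mu_k)y-\mu_kx,\ \bar x_k-x\rangle\ge0.$$
Dividing by $\|\bar x_k\|$ and passing to the limit gives $\langle z^*-y,w\rangle\ge0$. Since $\mathcal C$ is open and $w\ne0$,
$$\langle z^*-y,w\rangle>0\qquad\text{for all }y\in\mathcal C. \tag{26}$$

Under (Q1), the choice $y=z^*$ contradicts (26). Under (Q3), take $y\in\mathcal C\cap\operatorname{dom}f$. Convexity and $f\ge0$ give $\langle v_k,y-z_{k+1}\rangle\le\lambda f(y)$. By (25), $v_k/\|\bar x_k\|\to-w$, so $\langle z^*-y,w\rangle\le0$. This also contradicts (26). ∎

## Appendix D. Proof of Proposition 4.4

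**(i) and (ii).** The function $h$ is $(1-L)$-strongly convex, and the condition on $\tau$ reads $\kappa(1-L)>1$. Completing the square shows that $z_{k+1}$ minimizes $E(x_k,\cdot)$.

Fix $z=z_{k+1}$, and let $\psi=h-\langle z,\cdot\rangle$ and $r_k=\|z_{k+1}-y_{k+1}\|$. Then
$$E(x,z)=\lambda f(z)-\tfrac12\|z\|^2-\psi(x)+\tfrac\kappa2\|\nabla\psi(x)\|^2,\qquad x_{k+1}=x_k-\nabla\psi(x_k).$$
Strong convexity gives $\psi(x_k)-\psi(x_{k+1})\le\frac{1+L}2r_k^2$. Also $\nabla\psi(x_{k+1})=\nabla g(x_k)-\nabla g(x_{k+1})$ has norm at most $Lr_k$. Hence
$$E_{k+1}\le E(x_{k+1},z_{k+1})\le E_k-\tfrac{1+L}2\big(\kappa(1-L)-1\big)r_k^2. \tag{27}$$
Moreover, $\psi-\min\psi\le\|\nabla\psi\|^2/(2(1-L))$ and $\min\psi=-h^*(z)$. So $E_k\ge F(z_{k+1})\ge0$, and both claims follow from (27).

**(iii)** If $x_k\to x^*$ along a subsequence, then $y_{k+1}$ and $z_{k+1}$ tend to $z^*=D(x^*)$ along it. The graph of $\operatorname{Prox}_{\tau\lambda f}$ is closed because $f$ is lsc. Thus $z^*\in\operatorname{Prox}_{\tau\lambda f}(z^*+\tau(z^*-x^*))$, which implies (4).

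**(iv)** Let $E^*=\lim E_k$. If $E_k=E^*$ for some $k$, then (27) shows that the sequence is eventually constant.

Otherwise we use the KL inequality for definable lsc functions (Bolte et al., 2007; Attouch et al., 2010). Given a bounded set, there are $\eta>0$ and a concave increasing function $\varphi:[0,\eta)\to[0,\infty)$, of class $\mathcal C^1$ on $(0,\eta)$, such that
$$\varphi'(E-E^*)\operatorname{dist}(0,\partial E)\ge1$$
at all points of that set where $0<E-E^*<\eta$.

The sequence $(x_k,z_{k+1})$ is bounded, and $\partial E(x_k,z_{k+1})$ contains $\big((\kappa J_D(x_k)-\mathrm{Id})(y_{k+1}-z_{k+1}),\,0\big)$, whose norm is at most $Cr_k$. Concavity and (27) give, for large $k$,
$$r_k\le C\big(\varphi(E_k-E^*)-\varphi(E_{k+1}-E^*)\big).$$
Since $r_k=\|x_{k+1}-x_k\|$, the sequence $(x_k)$ converges, and (iii) identifies the limit of $y_k$ and $z_k$ as a stationary point. ∎
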